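# Before Anyone Quits: A Short Proof of the Myerson Threshold Pricing Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many mobile games let players pay to skip a wait, and a designer who charges too much risks losing them. Lundy, Raman, Fu, and Leyton-Brown proved that a simple rule, Myerson Threshold pricing, earns at least $1/e$ of the revenue of a designer who knows every player's type. Their theorem concerns myopic players whose value for a task is insensitive to price. It assumes that marginal values have a monotone hazard rate and that all players share quitting thresholds drawn from a retention regular distribution. We give a short, self-contained proof under the same assumptions. The original argument follows the population as it shrinks. Ours counts only the revenue collected before anyone quits, and compares it with the benchmark by one use of Jensen's inequality. The same argument shows that the rule's opening price, held fixed forever, has the same guarantee.

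## 1 Introduction

Free-to-play mobile games often put a timer between a player and her next reward, and then sell her a way around it. The price of such a *skip* determines both today's sales and how many players return tomorrow. Lundy et al. [2024] modeled this tradeoff and proposed *Myerson Threshold (MT) pricing*: at each task, charge the monopoly price for the players who remain, capped by a constant that accounts for retention.

Their main theorem (Theorem 5.11; numbering follows the arXiv version) treats myopic players whose task value is insensitive to price and who share their retention thresholds. If marginal values have a monotone hazard rate (MHR) and the retention distribution is retention regular, then MT pricing earns at least a $1/e$ fraction of the optimal revenue with known types.

The apparent difficulty is that departures change the population, which changes the price, which changes later departures. The original proof handles this one task at a time. It separates two cases according to whether the cap binds, and invokes a different known MHR inequality in each. It shows that MT pricing retains every player whom the benchmark retains. It then proves that the survivors form a truncated distribution and that truncation preserves MHR, so that the argument can be repeated.

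We show that none of this tracking is needed. Let $V(m)$ be the lifetime revenue that an informed designer obtains from a player with marginal value $m$. The key observation is that *retention regularity makes $V$ concave*. Write $\mu$ for the initial monopoly price and $S(\mu)$ for its probability of sale. The proof then consists of two inequalities:

$$
\text{known-types revenue}\;=\;\mathbf E[V(m)]\;\le\; e\,S(\mu)V(\mu)\;\le\; e\cdot\text{MT revenue}.
$$

The first is Jensen's inequality for an exponential random variable. The second holds even if all revenue after the first departure is discarded. There is no case split, no comparison of surviving populations, and no truncation lemma. MHR is used once, for the initial distribution.

The paper is organized as follows. Section 2 discusses earlier work and Section 3 recalls the model. Section 4, on which nothing later depends, gives a brief proof of the other headline theorem of Lundy et al., a sufficient condition for players to be best off when no skips are sold. Section 5 proves the main theorem, including the formula for the benchmark, and derives its consequences for fixed prices and for multiple prices per task. Section 6 concludes.

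## 2 Related Work

The closest work is that of Lundy et al. [2024], whose proof of the main theorem is the only earlier one we know. The model, MT pricing, and the results we restate as Theorem 4.1, Proposition 5.4, Theorem 5.7 and Corollary 5.9 are theirs. They also differentiate the lifetime revenue of a fixed price in order to locate its maximum. We read concavity off the same derivative.

Bounding an MHR distribution by an exponential one is a classical technique from reliability theory [Barlow and Proschan, 1965]. In pricing, it shows that the monopoly price sells with probability at least $1/e$ [Hartline et al., 2008] and earns at least $1/e$ of the mean value [Dhangwatnotai et al., 2015; Hartline, 2013]. These are the two facts that Lundy et al. import. Our Lemma 5.6 is the standard tangent-line bound behind both. We claim no novelty for it, and we prove it here.

Sundararajan and Yan [2010] combine Jensen's inequality with MHR bounds to analyze posted prices for risk-averse sellers. Their concave function is the seller's utility, whereas ours arises from the risk of losing players. Kleer et al. [2026] compare posted and personalized prices for a single sale when the seller has only samples. Further afield, Chawla et al. [2014] study constant per-use prices for a buyer whose value evolves with use.

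## 3 The Model

We use the model of Lundy et al. A player has a private type $\gamma\in[0,1]$, drawn from a continuous distribution $F_\gamma$. It is the factor by which she discounts a reward that she has to wait for. When a skip costs $p$, a task is worth $v(p)$. Waiting gives utility $\gamma v(p)$ and skipping gives $v(p)-p$. She takes the better option and buys when indifferent.

**Definition 3.1.** Players are *price-sensitive* if $v(\cdot)$ is concave and non-decreasing, $v(0)=0$, $v'(0)>1$, and there is a price $p_{\rm end}>0$ such that $v(p)=p_{\rm end}$ for all $p\ge p_{\rm end}$.

**Definition 3.2.** Players are *insensitive* if a task is worth a constant $v>0$. A player's *marginal value* for a skip is then $m=(1-\gamma)v\in[0,v]$. She buys exactly when $m\ge p$, and her utility is $v-\min(m,p)$.

Lundy et al. allow insensitive players a minimum price, which they set to zero for their main theorem. We do the same, and restore it in Remark 5.10.

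**Definition 3.3.** A distribution with density $f$ and survival function $S(x)=\Pr[m\ge x]$ satisfies *MHR* if $f/S$ is non-decreasing wherever $S>0$.

Since $(\log S)'=-f/S$, MHR makes $\log S$ concave on the interval where $S>0$.

## 4 Pricing for Sensitive Players

Consider a single task with price-sensitive players, and let $U(p)=\mathbf E[\max(\gamma v(p),\,v(p)-p)]$ be their expected utility. Let $s$ be the left derivative of $v$ at $p_{\rm end}$. Concavity gives $s\le1$. Equality would force $v(p)=p$ on $[0,p_{\rm end}]$, contradicting $v'(0)>1$, so $s<1$.

**Theorem 4.1** (Lundy et al., Theorem 4.2). *Suppose players are price-sensitive and*

$$F_\gamma\Big(1-\frac1{v'(0)}\Big)\le\frac{s}{1-s}\,\mathbf E[\gamma].$$

*Then $p_{\rm end}$ maximizes $U$.*

*Proof.* We have $U(0)=0$ and $U(p)=p_{\rm end}\mathbf E[\gamma]$ for $p\ge p_{\rm end}$. For $0<p<p_{\rm end}$, put $\Delta=p_{\rm end}-p$. The tangents at the two endpoints give $v(p)\le v'(0)p$ and $v(p)\le p_{\rm end}-s\Delta$.

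The advantage of skipping over waiting is $(1-\gamma)v(p)-p$. By the first bound, it is positive only if $\gamma<1-1/v'(0)$. By the second, it is at most $v(p)-p\le(1-s)\Delta$. Hence

$$U(p)\le (p_{\rm end}-s\Delta)\,\mathbf E[\gamma]+F_\gamma\Big(1-\frac1{v'(0)}\Big)(1-s)\Delta\le p_{\rm end}\mathbf E[\gamma].\qquad\square$$

## 5 Pricing for Insensitive Players

From now on players are insensitive, and $S$ is the survival function of the *initial* marginal value distribution. We set up the repeated game, compute the benchmark, and then compare it with MT pricing.

### 5.1 Repeated Tasks

**Definition 5.1.** Tasks are indexed by $k=0,1,2,\dots$. Each player keeps her type throughout and decides myopically.

- Before task $k$, the designer posts a nonnegative price.
- After task $k$, one threshold $r_k\ge0$ is drawn for the whole population, independently of the types and of the past, from a distribution $F_r$ with density $f_r$.
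- Every player whose utility in task $k$ is below $r_k$ leaves for good.

*Revenue* is the expected total payment per initial player, with task $k$ weighted by $\beta^k$ for a discount factor $\beta\in(0,1]$.

For $x\in[0,v]$, define

$$D(x)=1-\beta F_r(v-x),\qquad R(x)=\frac{x}{D(x)}=\sum_{k\ge0}\beta^k F_r(v-x)^k\,x .$$

Thus $R(x)$ is the revenue from a player who buys at price $x$ for as long as she stays. The function $D$ is non-decreasing. We assume $D(0)>0$, which is automatic if $\beta<1$ or if $F_r$ has support $[0,\infty)$, as it does in Lundy et al.

**Definition 5.2.** The distribution $F_r$ is *retention regular* if

$$\psi(x)=\frac{1-\beta F_r(v-x)}{\beta f_r(v-x)}-x$$

is non-increasing on $[0,v]$, where $\psi=+\infty$ if the density vanishes. The *retention threshold price* $p_r$ is a point of $[0,v]$ with $\psi\ge0$ to its left and $\psi\le0$ to its right.

Lundy et al. define $p_r$ by the equation $\psi(p_r)=0$. Our wording agrees with theirs and also covers the case in which that equation has no solution.

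### 5.2 The Known-Types Benchmark

For every $x\ge0$, let

$$V(x)=R(\min(x,p_r)).$$

**Lemma 5.3.** *If $F_r$ is retention regular, then $V$ is concave and non-decreasing with $V(0)=0$. Moreover, $V(x)=\max_{0\le y\le x}R(y)$ for $x\in[0,v]$.*

*Proof.* The function $R$ is absolutely continuous and $R(0)=0$. Since $x+\psi(x)=D(x)/D'(x)>0$, almost everywhere we have

$$R'(x)=\frac{D(x)-xD'(x)}{D(x)^2}=\frac1{D(x)}\cdot\frac{\psi(x)}{x+\psi(x)},$$

where the last factor is $1$ if $\psi(x)=\infty$. On $(0,p_r)$ both factors are nonnegative and non-increasing. For the second factor, this is because $t/(x+t)$ rises with $t\ge0$ and falls with $x>0$. On $(p_r,v)$ we have $R'\le0$. So $R$ is concave and non-decreasing up to $p_r$ and non-increasing afterwards, which gives all the claims. $\square$

A designer with *known types* sees each player's marginal value and may give her a personal, history-dependent sequence of prices. We compute the optimal revenue by the usual telescoping argument from dynamic programming.

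**Proposition 5.4.** *If $F_r$ is retention regular, the optimal revenue with known types is $\mathbf E[V(m)]$.*

*Proof.* Fix a player with marginal value $m$. Charging $\min(m,p_r)$ at every task earns $V(m)$.

Now consider any policy and any task at which she is present. Let $y\ge0$ be her payment, with $y=0$ if she waits. Then

$$y\le m\qquad\text{and}\qquad\text{her utility is at most }v-y. \tag{1}$$

Her conditional probability $\sigma$ of staying is therefore at most $F_r(v-y)$. By Lemma 5.3,

$$y=R(y)D(y)\le V(m)(1-\beta\sigma).$$

Let $a_k$ be the probability that she is present at task $k$. Taking expectations, her expected payment in that task is at most $V(m)(a_k-\beta a_{k+1})$. Multiplying by $\beta^k$ and summing, the total telescopes to at most $V(m)a_0=V(m)$. $\square$

### 5.3 Simple Skip Pricing

A *Myerson price* for a marginal value distribution maximizes the price times the probability of sale. Let $\mu$ be a Myerson price for the initial distribution. It maximizes $xS(x)$, so $\mu>0$ and $S(\mu)>0$.

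**Definition 5.5.** At each task, *MT pricing* posts the smaller of $p_r$ and the Myerson price for the distribution of the players still in the game. Its *opening price* is $q=\min(p_r,\mu)$.

**Lemma 5.6.** *If the marginal value distribution satisfies MHR, then for all $x\ge0$,*

$$S(x)\le e\,S(\mu)\,e^{-x/\mu}.$$

*Proof.* We may assume $S(x)>0$. For $t\in(0,1)$, let $z=\mu+t(x-\mu)$. Concavity of $\log S$, followed by $zS(z)\le\mu S(\mu)$, gives

$$t\log\frac{S(x)}{S(\mu)}\le\log\frac{S(z)}{S(\mu)}\le\log\frac{\mu}{z}=-\log\Big(1+t\,\frac{x-\mu}{\mu}\Big).$$

Dividing by $t$ and letting $t\to0$ yields $\log\big(S(x)/S(\mu)\big)\le1-x/\mu$. $\square$

In particular $\mu$ is unique, because $ue^{1-u}<1$ for $u\ne1$.

**Theorem 5.7** (Lundy et al., Theorem 5.11). *In the game of Definition 5.1, suppose that the retention distribution is retention regular and the initial marginal value distribution satisfies MHR. Then MT pricing earns at least $1/e$ of the optimal revenue with known types.*

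*Proof.* The price $q$ leaves every player with utility at least $v-q$. So as long as the thresholds are at most $v-q$, nobody quits, the distribution is unchanged, and MT pricing posts $q$ again. The first $k$ thresholds are all this small with probability $F_r(v-q)^k$, and in that event task $k$ earns $qS(q)$. Payments are never negative, so the revenue of MT pricing is at least

$$\sum_{k\ge0}\beta^kF_r(v-q)^k\,qS(q)=S(q)R(q)\ge S(\mu)V(\mu). \tag{2}$$

The last step uses $q\le\mu$ and $R(q)=V(\mu)$.

Now let $Z$ be exponentially distributed with mean $\mu$. Since $V(0)=0$ and $V'\ge0$, every nonnegative random variable $X$ satisfies $\mathbf E[V(X)]=\int_0^\infty V'(x)\Pr[X\ge x]\,dx$. Lemma 5.6 and Jensen's inequality for the concave function $V$ give

$$
\begin{aligned}
\mathbf E[V(m)]=\int_0^\infty V'(x)S(x)\,dx
&\le e\,S(\mu)\int_0^\infty V'(x)e^{-x/\mu}\,dx\\
&=e\,S(\mu)\,\mathbf E[V(Z)]\;\le\; e\,S(\mu)V(\mu).
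\end{aligned}\tag{3}
$$

By Proposition 5.4, the left side is the optimal revenue with known types. Comparing (2) and (3) proves the theorem. $\square$

The proof never uses the ability of MT pricing to change its price.

**Corollary 5.8.** *Under the assumptions of Theorem 5.7, posting $q$ at every task earns at least $1/e$ of the optimal revenue with known types. For this fixed price, the guarantee also holds if each player draws her own independent thresholds from $F_r$.*

*Proof.* A player with $m\ge q$ contributes $R(q)$ and any other player contributes nothing, so revenue is exactly $S(q)R(q)$. Now apply (2) and (3). This calculation and Proposition 5.4 each consider one player at a time, so neither requires the thresholds to be shared. $\square$

Lundy et al. also consider *complex pricing schemes*, which quote a price for skipping the rest of the timer at several points during a task. A player who waits for a while and then pays $y$ obtains utility $\delta(v-y)$, where $\delta\in(0,1]$ is her discount for the time already spent. Waiting to the end still gives $v-m$.

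**Corollary 5.9** (Lundy et al., Corollary 5.12). *Under the assumptions of Theorem 5.7, MT pricing earns at least $1/e$ of the revenue of any complex pricing scheme.*

*Proof.* A player accepts an offer only if $\delta(v-y)\ge v-m\ge0$, and then $v-y\ge\delta(v-y)\ge v-m$. Thus (1) still holds. It was the only property of the policy used for the upper bound in Proposition 5.4, so the scheme earns at most $\mathbf E[V(m)]$. Now apply (2) and (3). $\square$

**Remark 5.10** (Minimum prices). Theorem 5.7 also holds when both designers must charge at least some $c$ with $S(c)>0$. Here MT pricing uses the cap $\max(c,p_r)$ and the best monopoly price in $[c,v]$. Let $\mu$ now denote that price for the initial distribution. The proof of Lemma 5.6 remains valid for $x\ge c$, and players with $m<c$ never pay.

If $c\le p_r$, the benchmark is at most

$$\mathbf E[V(m)\mathbf 1_{m\ge c}]=\int_0^\infty V'(x)\,S(\max(x,c))\,dx.$$

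Since $S(\max(x,c))\le eS(\mu)e^{-x/\mu}$, the bounds (2) and (3) apply as before. If $c>p_r$, then $R$ is non-increasing on $[c,v]$, so the argument of Proposition 5.4 bounds the benchmark by $S(c)R(c)$. MT pricing opens at $c$ and earns at least this much by the count in (2).

## 6 Conclusion

Each of the two distributional assumptions in the theorem of Lundy et al. plays one role. Retention regularity makes lifetime revenue concave in a player's marginal value, and MHR bounds the tail of that value by an exponential. Together they show that the $1/e$ fraction is earned before the first player quits.

Our analysis of MT pricing itself, like the original one, uses shared thresholds. With independent thresholds, some players can leave while others of the same type stay, and the price can move immediately. In that setting we have proved the guarantee only for the fixed opening price.
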